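# A Short Proof of Stable Embedding for Compressive Sensing Based on Independent Random Modulations and Permutations

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note gives a short, self-contained proof of the Johnson–Lindenstrauss property of the image sensing matrix of Benjilali, Guicquero, Jacques and Sicard. Take $s$ independent snapshots of $n_c$ measurements each, with independent random signs and permutations, and let $m=sn_c$. Then all squared distances among $k$ fixed images are preserved within a factor $1\pm t$, except with probability at most $k^2\exp\left(-mt^2/(4+4n_ct)\right)$. The proof consists of one count of pairings, a geometric series and Markov's inequality. It recovers the original concentration inequality for all parameters. For differences with at most $r$ non-zero rows, it also gives the originally announced exponent $mt^2/(2r^2)$ whenever $r^2\ge 2+2n_ct$. That exponent is false in general, and for $r\ge2$ our condition is necessary, up to a logarithmic factor, for it to hold for every $s$. The same proof covers the sparse block construction of Kane and Nelson.**

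***Index Terms*—Compressive sensing, random permutations, random modulations, sparse Johnson–Lindenstrauss transform, coherence.**

## I. INTRODUCTION

Compressive Sensing (CS) lets an image sensor deliver a few linear measurements in place of a full frame. If these measurements preserve the distances between images, a classifier can use them without any reconstruction. Benjilali *et al.* [1] designed such a sensor from three inexpensive operations: changing the signs of pixels, permuting each row, and adding the rows. Their main theoretical statement is that the resulting matrix is a stable embedding. This section recalls that statement, reviews the available proof techniques, and lists our results.

### A. Mathematical Concepts Related to Stable Embeddings

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $e_a$ for a canonical basis vector.

*Definition 1:* A matrix $\Phi\in\mathbb R^{m\times n}$ is a *$t$-embedding* of $X\subset\mathbb R^n$, in the sense of Johnson and Lindenstrauss (JL) [2], if for all $u,v\in X$,

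$$(1-t)\|u-v\|^2\le\|\Phi u-\Phi v\|^2\le(1+t)\|u-v\|^2 .$$

*Definition 2:* The *coherence* of a matrix with unit columns $\Phi_1,\dots,\Phi_n$ is $\mu(\Phi)=\max_{a\ne b}|\langle\Phi_a,\Phi_b\rangle|$.

### B. The Embedding Statement

The sensor takes $s$ snapshots of an $n_r\times n_c$ image and returns $m=sn_c$ measurements. For an image $u$ with $r$ non-zero rows, [1, eq. (6)] establishes

$$\mathbb P\left(\left|\|\Phi u\|^2-\|u\|^2\right|>t\|u\|^2\right)\le 2e^{-\tilde c\,st^2},\qquad \tilde c=\frac1{2r^2}.\tag{1}$$

The embedding statement [1, Lemma 2] is that, for $0<t<1$, $|X|=k$ and $m>8\ln(k)/t^2$,

$$\mathbb P\left(\Phi\text{ is not a $t$-embedding of }X\right)\le k^2e^{-\tilde c\,mt^2}.\tag{2}$$

Here we read $r$ as a bound on the number of non-zero rows in a difference of two elements of $X$, so $r=n_r$ is always admissible.

A union bound on (1), as used in [1], only gives (2) with $s$ in place of $m$. The missing factor $n_c$ requires another argument. It also requires a restriction on the parameters, as Section III-B shows.

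### C. Related Prior Works

The proof of (1) in [1] bounds the error of each snapshot by the Cauchy–Schwarz inequality and then applies Hoeffding's inequality. It is short, but it makes no use of the randomness of the permutations, which is where the factor $n_c$ comes from.

Exponents proportional to $m$ are known for sparse JL transforms. A snapshot is a variant of CountSketch [3], and a stack of independent CountSketch matrices is the block construction of Kane and Nelson [4]. By enumerating multigraphs, they proved that $m=O(t^{-2}\ln(1/\delta))$ and $s=O(t^{-1}\ln(1/\delta))$ suffice for failure probability $\delta$ on a fixed vector.

The simplest earlier analyses that we know are those of Cohen, Jayram and Nelson [5]. They replace the enumeration by general tools for quadratic forms, such as decoupling and the Hanson–Wright inequality [6]. Li [7] follows the Hanson–Wright route as well. In other directions, Houen and Thorup [8] weaken the assumptions on the hashing, Skorski *et al.* [9] compute explicit bounds, and Heidary [10] obtains optimal subspace embeddings for the fully independent block construction.

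Several ingredients below are classical. Termwise comparison of non-negative moment expansions appears in [4], [11], [12]. The case $p=2$ of our Lemma 1 is the usual variance bound for CountSketch [13]. Counting pairings is a standard proof of Khintchine's inequality [14], and the passage from moments to tails is Bernstein's argument [15, Sec. 2.8].

The step that we have not found in earlier work is to expand the moments of a *whole block* and to *keep only one collision indicator* in each term. The dependence between collisions then needs no analysis.

### D. Contributions

For the random model of Section II-A, this note provides:

1) an **elementary proof of the embedding property**, namely (2) with the constant $1/(4+4n_ct)$ in place of $\tilde c$, for every finite set of images (Section II-B),
2) the **original constants**, namely (1) for all parameters and (2) whenever $r^2\ge2+2n_ct$ (Section III-A),
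3) a **counterexample** to (2) whenever $2\le r\le n_r$ and $r^2<n_ct/(4\ln(4n_c))$ (Section III-B),
4) a **coherence bound**, which contains [1, Lemma 1] when $n_r\le m$ (Section III-C).

## II. ANALYSIS OF THE CS SCHEME

### A. Mathematical Model

An image is a vector $u\in\mathbb R^n$ with $n=n_rn_c$, and $u_a$ denotes the value of pixel $a$. One snapshot multiplies each pixel by a uniform sign, applies a uniform permutation to each row, and sums the rows. All these choices are independent. The sensing matrix [1, eq. (4)] is

$$\Phi=\frac1{\sqrt s}\begin{pmatrix}A^{(1)}\\ \vdots\\ A^{(s)}\end{pmatrix},\qquad A^{(i)}=P^{(i)}M^{(i)}\in\mathbb R^{n_c\times n},\tag{3}$$

where $M^{(i)}$ is the diagonal matrix of signs and $P^{(i)}$ places the $n_r$ permutation matrices side by side.

Column $a$ of a snapshot $A$ is therefore $\sigma_ae_{h(a)}$, where $\sigma_a$ is the sign of pixel $a$ and $h(a)\in[n_c]$ is the output that receives it. Let $\chi_{ab}$ be the indicator of the *collision* $h(a)=h(b)$. We use only three properties:

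- **(A1)** The snapshots are independent.
- **(A2)** In each snapshot, the signs $\sigma_a$ are independent, uniform on $\{\pm1\}$, and independent of $h$.
- **(A3)** In each snapshot, $\mathbb E\chi_{ab}\le1/n_c$ for $a\ne b$.

Property (A3) holds because two pixels of the same row never collide, while two pixels of different rows collide with probability $1/n_c$.

### B. Compressive Embedding

*Theorem 1:* Assume (A1)–(A3), let $t>0$, and set

$$c=\frac1{4(1+n_ct)}.$$

For every $u\in\mathbb R^n$,

$$\mathbb P\left(\left|\|\Phi u\|^2-\|u\|^2\right|>t\|u\|^2\right)\le2e^{-c\,mt^2}.\tag{4}$$

For every set $X$ of $k$ points, $\Phi$ is a $t$-embedding of $X$ with probability at least $1-k^2e^{-c\,mt^2}$.

We first bound the moments of a single snapshot and then combine the snapshots.

*Lemma 1:* Let $A$ be a snapshot satisfying (A2) and (A3), let $\|u\|=1$, and put $Z=\|Au\|^2-1$. Then $\mathbb EZ=0$, and for all integers $p\ge2$,

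$$0\le\mathbb EZ^p\le\frac{2^{p-2}\,p!}{n_c}.$$

*Proof of Lemma 1:* Expanding the squared norm gives

$$Z=\sum_{a\ne b}\chi_{ab}\,\sigma_a\sigma_b\,u_au_b,$$

so $\mathbb EZ=0$. The power $Z^p$ is a sum over sequences $(a_1,\dots,a_{2p})$ with $a_1\ne a_2,\ \dots,\ a_{2p-1}\ne a_{2p}$. Averaging over the signs leaves only the set $W$ of such sequences in which every pixel occurs an even number of times. Their weights $u_{a_1}\cdots u_{a_{2p}}$ are non-negative. We may therefore bound every indicator except the first by $1$:

$$
\begin{aligned}
0\le\mathbb EZ^p&=\sum_W\mathbb E\left[\chi_{a_1a_2}\cdots\chi_{a_{2p-1}a_{2p}}\right]u_{a_1}\cdots u_{a_{2p}}\\
&\le\frac1{n_c}\sum_Wu_{a_1}\cdots u_{a_{2p}}.
\end{aligned}\tag{5}
$$

For each sequence in $W$, the $2p$ positions can be split into pairs that carry equal pixels. Position $1$ is not paired with position $2$, since $a_1\neq a_2$. For a fixed pairing, all the sequences in $[n]^{2p}$ that are constant on its pairs have non-negative weights, and these weights sum to $\left(\sum_au_a^2\right)^p=1$. Hence the last sum in (5) is at most the number of pairings that avoid $\{1,2\}$.

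Choosing first the partner of position $1$ and then pairing the remaining positions, this number is

$$N_p=(2p-2)\cdot(2p-3)(2p-5)\cdots1 .$$

Finally, $N_2=2$ and $N_{p+1}/N_p=2p+1+\frac1{p-1}\le2(p+1)$, so $N_p\le2^{p-2}p!$. ∎

*Proof of Theorem 1:* By homogeneity, take $\|u\|=1$. Then $\|\Phi u\|^2-1=\frac1s\sum_{i=1}^sZ_i$, where $Z_i=\|A^{(i)}u\|^2-1$. Let

$$\lambda=\frac{n_ct}{2(1+n_ct)}<\frac12 .$$

Each $Z_i$ takes finitely many values, so we can expand the exponential and apply Lemma 1 term by term:

$$\mathbb Ee^{\pm\lambda Z_i}\le1+\frac1{n_c}\sum_{p\ge2}2^{p-2}\lambda^p=1+\frac{\lambda^2}{n_c(1-2\lambda)}=1+\frac{\lambda t}2\le e^{\lambda t/2}.$$

By (A1) and Markov's inequality, for either sign,

$$\mathbb P\left(\pm\sum_{i=1}^sZ_i>st\right)\le e^{-\lambda st}\,e^{\lambda st/2}=e^{-c\,mt^2}.$$

This proves (4). The embedding statement follows by summing (4) over the $k(k-1)/2$ differences of points of $X$. ∎

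## III. CONSEQUENCES AND LIMITS

In this section, $\Phi$ is the modulation and permutation matrix (3).

### A. The Original Constants

*Corollary 1:* Let $\tilde c=1/(2r^2)$.

(i) Inequality (1) holds for every $t>0$ and every image with at most $r$ non-zero rows.

(ii) If $r^2\ge2(1+n_ct)$, then (2) holds for every $s$ and every set of $k$ images.

*Proof of Corollary 1:* The condition in (ii) says exactly that $c\ge\tilde c$.

For (i), take $\|u\|=1$. A snapshot acts isometrically on each row, so there is no error if $r=1$. Let $r\ge2$. The vector $A^{(i)}u$ is a sum of at most $r$ vectors whose squared norms add up to $1$. Thus $0\le\|A^{(i)}u\|^2\le r$ and $|Z_i|\le r-1$, so the event in (1) is empty unless $t<r-1$. In that case $4(1/n_c+t)\le4r\le2r^2$, and

$$cm=\frac{s}{4(1/n_c+t)}\ge\tilde cs .\qquad∎$$

For the VGA sensor of [1], where $n_r=480$ and $n_c=640$, part (ii) applies to all $t\in(0,1)$ as soon as $r\ge36$. In particular, it proves (2) as stated for unrestricted VGA images ($r=480$).

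### B. Necessity of a Restriction

*Proposition 1:* Let $2\le r\le n_r$, $0<t<1$, $n_ct\ge12$ and $s=\lceil1/t\rceil-1$. Then $m>8\ln(2)/t^2$. Moreover, there is a two-point set $X$, whose difference has exactly $r$ non-zero rows, such that

$$\mathbb P\left(\Phi\text{ is not a $t$-embedding of }X\right)\ge1/n_c .$$

Consequently, (2) fails for this set if its constant exceeds $2\ln(4n_c)/(n_ct)$.

*Proof of Proposition 1:* Since $s\ge1$ and $s<1/t\le s+1$, we have $1/2\le st<1$. Hence $mt^2\ge n_ct/2\ge6>8\ln2$.

Take pixels $a,b$ in different rows and let $u=(e_a+e_b)/\sqrt2$. Each $Z_i$ equals $0$ with probability $1-1/n_c$, and equals each of $\pm1$ with probability $1/(2n_c)$. No value has probability above $1-1/n_c$. Conditioning on $Z_1,\dots,Z_{s-1}$ then shows that the integer $\sum_iZ_i$ is non-zero with probability at least $1/n_c$. On that event,

$$\left|\|\Phi u\|^2-\|u\|^2\right|\ge1/s>t\|u\|^2 .$$

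There are finitely many realizations of $\Phi$. The strict inequality between the outer terms therefore persists if we add small enough non-zero entries to $u$ in $r-2$ further rows. Take $X=\{0,u\}$.

For a constant $c'>2\ln(4n_c)/(n_ct)$, the right side of (2) is $4e^{-c'mt^2}\le4e^{-c'n_ct/2}<1/n_c$. ∎

Thus (2), with $\tilde c=1/(2r^2)$ and $2\le r\le n_r$, fails for some $s$ whenever $r^2<n_ct/(4\ln(4n_c))$. This condition already implies $n_ct\ge12$. For example, with $n_c=640$, $r=2$, $t=1/2$ and $s=1$, the two-pixel image fails with probability $1/640$, whereas (2) would give $4e^{-20}<10^{-8}$.

Under the hypotheses of Proposition 1, the constant $c$ of Theorem 1 is also optimal up to a factor $O(\ln n_c)$. We do not decide the validity of (2) in the logarithmic window between Corollary 1(ii) and Proposition 1.

### C. Coherence

*Corollary 2:* Let $n\ge2$, $0<\delta<1$ and $L=\ln(n^2/\delta)$. With probability at least $1-\delta$,

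$$\mu(\Phi)\le2\sqrt{L/m}+4L/s .\tag{6}$$

*Proof of Corollary 2:* Let $t$ be the right side of (6). Then

$$t^2=2t\sqrt{L/m}+\frac{4Lt}{s}\ge\frac{4L}m+\frac{4Lt}s,$$

which means $cmt^2\ge L$. For $u=(e_a+e_b)/\sqrt2$ with $a\neq b$, we have $\|\Phi u\|^2-1=\langle\Phi_a,\Phi_b\rangle$. Summing (4) over the pairs $\{a,b\}$ bounds the failure probability by $n^2e^{-L}=\delta$. ∎

Since $\mu(\Phi)\le1$, inequality (6) implies $\mu(\Phi)\le6\sqrt{L/s}$. If $n_r\le m$, as for the VGA sensor, then $L\le4\ln(m/\delta)$. This gives the bound $O\big(\sqrt{\ln(m/\delta)/s}\big)$ of [1, Lemma 1]. Some restriction on $n_r$ is needed for that form: a column has at most $(2n_c)^s$ possible values, so $\mu(\Phi)=1$ once $n$ exceeds this number.

## IV. DISCUSSION AND CONCLUSION

We close with three comments on the proof in Section II-B.

1) *Simplicity:* The Hanson–Wright route of [5], [7] needs that inequality, whose usual proof involves decoupling and Gaussian comparison. It then needs an operator norm bound and high moments of a random Frobenius norm, obtained from binomial moments. Here, inequality (5) and the count $N_p$ replace all of these steps. The resulting proof is about as long as the argument for the weaker bound (1) in [1], and it quotes no concentration inequality.

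2) *Sparse JL transforms:* Independent CountSketch blocks satisfy (A1)–(A3). The exponent in (4) is the reciprocal of $4/(mt^2)+4/(st)$. Hence the failure probability for a fixed vector is at most $\delta\in(0,1)$ when
$$m\ge8t^{-2}\ln(2/\delta)\quad\text{and}\quad s\ge8t^{-1}\ln(2/\delta).$$
These are the Kane–Nelson parameters for the block construction, with explicit constants. The proof uses the independence of the blocks, so it does not cover the graph construction of [4], which [5] also treats.

3) *Hardware:* The permutations enter only through (A3). Theorem 1 therefore remains true if each row undergoes an independent uniform cyclic shift instead of a uniform permutation. Like the analysis in [1], the theorem concerns the random model, and it does not certify a particular pseudo-random circuit.
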